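# The price of simultaneous confidence intervals for importance sampling quantiles

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous montrons qu'une bande déterministe de largeur au plus $w$, contenant en chaque point la fonction de répartition empirique pondérée autonormalisée avec probabilité au moins $1-p$, la contient partout avec probabilité au moins $1-C(1+w/a)p$ une fois élargie de $a$. L'échantillon est iid, la constante $C$ est universelle et l'ordre $1+w/a$ est optimal.

**Mots-clés.** Échantillonnage préférentiel, bandes de confiance, quantiles, inégalités maximales.

**Abstract.** Suppose that a deterministic two-sided band of width at most $w$ contains the self-normalized importance sampling distribution function with probability at least $1-p$ at each point of a set. We prove that, once enlarged by $a$, it contains the estimator on the whole set with probability at least $1-C(1+w/a)p$. The constant $C$ is universal, but large. The sample is iid with nonnegative weights, and no moment, regularity or sample size condition is needed. The previously available conversion costs a factor of order $1/a$. We show that the order $1+w/a$ is optimal for $a\le w\le1/4$, and that the one-sided analogue is false.

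**Keywords.** Importance sampling, confidence bands, quantile estimation, maximal inequalities.

## 1 Introduction

A single batch of runs of an expensive computer code is often reweighted to estimate many quantiles of a perturbed output law. One then wants confidence intervals that hold simultaneously, whereas most error bounds for importance sampling (IS) concern one integral at a time.

Ketema, Sueur, Bousquet, Iooss, Gamboa and Costantino [6] convert pointwise intervals for the cumulative distribution function (cdf) into simultaneous ones. They enlarge the intervals by $a$ and pay about $1/a$ union bounds. Since $a$ should be smaller than the width $w$ of the intervals, the price grows without bound as the estimator becomes more accurate. They point out the difficulty of choosing $a$, and ask how much is lost by requiring simultaneity.

The factor $1/a$ counts the steps of size $a$ in the range of a cdf. We ask whether it is enough to count the steps of size $a$ *across the band*. We prove that it is, for any law of the weights: the worst-case price is of order $1+w/a$.

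Section 2 reviews earlier inequalities and Section 3 fixes the setting. Section 4 states the results, which are proved in Sections 5 and 6. Section 7 discusses their limitations.

## 2 Pointwise and uniform concentration inequalities

Without weights, the Dvoretzky–Kiefer–Wolfowitz–Massart inequality [7, 11] shows that Hoeffding's pointwise bound holds uniformly. With bounded weights, uniform inequalities are given in [5, 10]. In particular, Pournaderi [10, Proposition 3.5] obtains a deviation term governed by the largest pointwise variance, plus a complexity term with an unspecified constant. Data-dependent bands are built in [8], and [9] exploits the fact that a single quantile needs no uniform bound. These works prove specific bounds. They do not compare the uniform failure probability with the true pointwise one.

The comparison in [6], which follows [2], does apply to any pointwise bound. It uses only monotonicity, and monotonicity cannot give more. Indeed, split $[0,1]$ into $n$ equal cells, choose one at random, and move the mass of the uniform law on that cell to its left end. The resulting cdf leaves the band $t\pm\frac1{2n}$ with probability at most $1/n$ at each $t$, yet its maximal error is always $1/n$. Here $w/a=2$ and the price is at least $n$.

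The classical model for a better comparison is the Ottaviani–Etemadi inequality [3],
$$\mathbb P\big(\max_k|S_k|\ge3r\big)\le3\max_k\mathbb P(|S_k|\ge r).$$
It triples the level and requires independent increments. The IS cdf does not have independent increments, since the sample size is fixed and every value is divided by the same random sum. To our knowledge, no comparison of this type was known for it.

## 3 Importance sampling setting

Let $(Y_i,L_i)_{i\le N}$ be iid copies of a pair $(Y,L)$ with values in $\mathbb R\times[0,\infty)$. Put
$$M(J)=\sum_{i=1}^NL_i\mathbf 1_{Y_i\in J},\qquad W=M(\mathbb R),\qquad \widehat F(t)=\frac{M(-\infty,t]}{W}.$$
The event $W=0$ is counted as a failure of every band. Let $\widehat q_\beta=\inf\{t:\widehat F(t)\ge\beta\}$, with $\inf\emptyset=+\infty$.

In IS, $Y\sim\mu_0$ and $L$ is proportional to $\frac{d\mu}{d\mu_0}(Y)$, or to a likelihood ratio between two input laws of a code with output $Y$. We write $F_\mu$ and $q_\alpha$ for the target cdf and quantiles. Theorem 1 does not use this interpretation.

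## 4 Simultaneous confidence intervals for IS quantiles

**Theorem 1.** *There is a universal constant $C_*$ with the following property. Let $\mathcal T\subset\mathbb R$, and let $u^-,u^+$ be deterministic functions on $\mathcal T$ such that $0\le u^+-u^-\le w$ and*
$$\mathbb P\big(u^-(t)\le\widehat F(t)\le u^+(t)\big)\ge1-p\qquad\text{for each }t\in\mathcal T.\tag{1}$$
*Then for every $a>0$, outside an event of probability at most $C_*(1+w/a)\,p$,*
$$u^-(t)-a<\widehat F(t)<u^+(t)+a\qquad\text{for all }t\in\mathcal T.$$

The band may have any shape, and only its width on $\mathcal T$ matters. For a band of constant width we get, for all $r>0$ and $0<h\le1$,
$$\mathbb P\Big(\sup_t|\widehat F(t)-F_\mu(t)|>(1+h)r\Big)\le\frac{3C_*}{h}\,\sup_t\mathbb P\big(|\widehat F(t)-F_\mu(t)|>r\big).$$

Since $\widehat q_\beta\le t$ if and only if $\widehat F(t)\ge\beta$, taking $\mathcal T=\{q_\alpha:\alpha\in\mathcal A\}$ gives the following.

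**Corollary.** *Let $F_\mu$ be continuous and $\mathcal A\subset(0,1)$. Suppose that $\mathbb P(|\widehat F(q_\alpha)-\alpha|\le r_\alpha)\ge1-p$ for each $\alpha\in\mathcal A$, with deterministic $r_\alpha\le w/2$. Then, with probability at least $1-C_*(1+w/a)p$,*
$$\widehat q_{\alpha-r_\alpha-a}\le q_\alpha\le\widehat q_{\alpha+r_\alpha+a}\qquad\text{for all }\alpha\in\mathcal A.$$

Consider for instance the Chatterjee–Diaconis bound [1] used in [6]. If $N=e^{\mathcal D(\mu|\mu_0)+s}$, where $\mathcal D$ is the Kullback–Leibler divergence, it gives the hypothesis with $p=2\varepsilon_s$ and $r_\alpha=2\varepsilon_s\sqrt\alpha/(1-\varepsilon_s)$. Here
$$\varepsilon_s^2=e^{-s/4}+2\,\mu\Big(\log\tfrac{d\mu}{d\mu_0}>\mathcal D(\mu|\mu_0)+\tfrac s2\Big)^{1/2},$$
and we assume $\varepsilon_s\le1/2$. The risk bound of [6] tends to zero only if $a\gg\varepsilon_s$, so the enlargement must dominate the pointwise width. With the corollary, $a=\varepsilon_s$ gives a risk $O(\varepsilon_s)$, and the negligible enlargement $a=\varepsilon_s^{3/2}$ gives a risk $O(\varepsilon_s^{1/2})$.

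The next result shows that neither the factor nor the two-sided hypothesis can be improved upon in general.

**Theorem 2.** *In each case below there exist $N$, and laws $\mu\ll\mu_0$ on $[0,1]$ with continuous cdfs and bounded likelihood ratio, such that the stated inequalities hold.*

*(a) If $0<a\le w\le1/4$,*
$$\mathbb P\Big(\sup_t|\widehat F-F_\mu|>\frac w2+a\Big)\ge\frac{1+w/a}{50}\,\sup_t\mathbb P\Big(|\widehat F(t)-F_\mu(t)|>\frac w2\Big)>0.$$

*(b) If $0<w\le1/16$,*
$$\mathbb P\Big(\sup_t(\widehat F-F_\mu)>2w\Big)\ge\frac12\Big\lfloor\log_4\frac1{4w}\Big\rfloor\sup_t\mathbb P\big(\widehat F(t)-F_\mu(t)>w\big)>0.$$

The proof of Theorem 1 has two ingredients.

(i) We construct a deterministic function $g$ within $O(w)$ of $u^+$ such that a high value of $\widehat F-g$ persists to any later point, up to a constant factor in probability.

(ii) We apply the monotonicity argument of [2, 6] to $\widehat F-g$ in place of $\widehat F$. As $u^+-g$ has a range of length $O(w)$, this takes only $O(1+w/a)$ union bounds.

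## 5 Proof of Theorem 1

The letter $C$ denotes universal constants that may change from line to line. We write $\psi(x)=\max(-1,\min(x,1))$ and $c_0=2^{-16}$. We use twice the following consequence of Cauchy–Schwarz: if $\zeta$ vanishes with probability at least $1/2$, then $\operatorname{Var}\zeta\ge\frac12\mathbb E\zeta^2$.

### 5.1 Three lemmas

In the first two lemmas, $X$ is a real function of $(Y,L)$, $X_i=X(Y_i,L_i)$, and $S=\sum_iX_i$. The first is in the spirit of the Kolmogorov–Rogozin inequality [12], but compares two tail probabilities.

**Lemma 1.** *If $\delta>0$ and $V\le N\operatorname{Var}\psi(X/\delta)$, then for all $x\in\mathbb R$ and $y\ge0$,*
$$\mathbb P(S>x-y)\le256\,e^{12y/\delta}\big(\mathbb P(S>x)+2e^{-c_0V}\big).$$

*Proof.* We may assume $V>2$. Let $\sigma^2=\operatorname{Var}\psi(X/\delta)\le1$. Form $r\ge V/2-1$ disjoint blocks of $n=\lceil\sigma^{-2}\rceil$ summands, with sums $B_1,\dots,B_r$.

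If $B'$ is an independent copy of $B_1$, then $B'-B_1=\sum_{i\le n}Z_i$ with independent symmetric $Z_i$. The variable $\sum_i\min(Z_i^2/\delta^2,4)$ has mean $\nu\ge2n\sigma^2\ge2$ and second moment at most $\nu^2+4\nu\le3\nu^2$. By the Paley–Zygmund inequality, $\mathbb P(\sum Z_i^2\ge\delta^2)\ge1/12$. A second application, to the random signs, shows that $(\sum Z_i)^2\ge\frac14\sum Z_i^2$ with conditional probability at least $3/16$.

Hence $\chi(z)=\mathbb P(B'\ge z+\delta/2)$ satisfies $\mathbb E\chi(B_1)\ge1/128$. By Hoeffding's inequality, $r^{-1}\sum_j\chi(B_j)\ge1/256$ outside an event of probability at most $2e^{-c_0V}$. Resampling a uniformly chosen block preserves the law of $S$, so for every $x$,
$$\mathbb P(S>x+\delta/2)\ge\tfrac1{256}\big(\mathbb P(S>x)-2e^{-c_0V}\big).$$
Iterate this $\lceil2y/\delta\rceil$ times and use $2\log256<12$. ∎

The second lemma replaces the independence of increments.

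**Lemma 2.** *Let $\theta,\gamma>0$, $f(x)=\min(1,e^{\theta x})$ and $\Gamma=\{\theta\sum_i(X_i)_+\le\gamma N\}$. Let $\varphi\ge0$ be a finite function of $(Y,L)$ that vanishes where $X<0$, and put $\beta=\mathbb E(1-e^{-\varphi})$. Then*
$$\mathbb E\big[f(S)\mathbf 1_\Gamma\,e^{-\sum_i\varphi(Y_i,L_i)}\big]\le e^{-(1-\gamma)N\beta}\,\mathbb Ef(S).$$

*Proof.* Write the law $P$ of $(Y,L)$ as $(1-\beta)\widetilde P+\beta P'$, where $\widetilde P=e^{-\varphi}P/(1-\beta)$ and $P'$ is carried by $\{X\ge0\}$. The left side equals $(1-\beta)^N\widetilde{\mathbb E}[f(S)\mathbf 1_\Gamma]$.

A $P$-sample is obtained from a $\widetilde P$-sample by replacing each point, independently with probability $\beta$, by a draw from $P'$. Replacing point $i$ lowers the sum by at most $(X_i)_+$. Since $f$ is nondecreasing and $f(x-y)\ge e^{-\theta y}f(x)$ for $y\ge0$, Jensen's inequality over the replacements gives
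$$\mathbb Ef(S)\ge\widetilde{\mathbb E}\big[f(S)e^{-\beta\theta\sum_i(X_i)_+}\big]\ge e^{-\beta\gamma N}\,\widetilde{\mathbb E}[f(S)\mathbf 1_\Gamma].$$
Conclude with $(1-\beta)^N\le e^{-N\beta}$. ∎

The third is a one-sided form of dyadic chaining.

**Lemma 3.** *Let $\mathbb Q$ be a measure of mass at most one, and $v$ a finite atomless measure on $(r,t]$. Let $\Delta$ be a random finite signed measure that is nonpositive on $v$-null sets and satisfies*
$$\int e^{\lambda\Delta(J)}d\mathbb Q\le e^{\lambda^2v(J)/2}\quad\text{for all }\lambda>0\text{ and all intervals }J\subset(r,t].\tag{2}$$
*Then, for every $\lambda>0$, the variable $R=\sup_{r\le s\le t}\{\Delta(s,t]-2\lambda v(s,t]\}$ satisfies $\int e^{\lambda R}d\mathbb Q\le C$.*

*Proof.* By scaling, take $\lambda=1$. Let $s_x$ be the largest $s\le t$ with $v(s,t]=x$. For integers $n\ge0$ and $i\ge1$, consider those intervals $(s_{n+(j+1)2^{-i}},s_{n+j2^{-i}}]$, $0\le j<2^i$, that are defined. Let $U_{n,i}$ be the maximum of $0$ and their $\Delta$-values, and $U_n=\sum_iU_{n,i}$.

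Suppose $n\le v(s,t]<n+1$. By binary expansion, $(s,t]$ is the disjoint union of $(s_n,t]$, at most one such interval for each $i$, and a $v$-null set. Thus $\Delta(s,t]\le\Delta(s_n,t]+U_n$.

Hölder's inequality with weights $\omega_i=\frac13(\frac34)^i$ gives
$$\int e^{2U_n}d\mathbb Q\le\prod_{i\ge1}\big(2^{i+1}e^{2^{1-i}/\omega_i^2}\big)^{\omega_i}\le C.$$
By Cauchy–Schwarz and (2), $\int e^Rd\mathbb Q\le\sum_nCe^{n-2n}\le C$. ∎

### 5.2 Reductions

We may assume that $w>0$, that $u^\pm$ take values in $[0,1]$, and that $0<p\le p_0$ for a small universal $p_0$. Put $\ell=\log(1/p)$. Note that $\mathbb P(W=0)\le p$.

We may also assume that $\mathcal T$ is finite. For each rational $r$, keep a countable cofinal subset of $\{t:u^+(t)\le r\}$ and a countable coinitial subset of $\{t:u^-(t)\ge r\}$. By monotonicity of $\widehat F$, a violation by $a$ on $\mathcal T$ implies a violation by $a/2$ at a kept point. Monotone convergence then reduces countable sets to finite ones.

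If $\mathcal T=\{t_1<\dots<t_n\}$, replace $t_i$ by $i$, and replace $Y$ by $\#\{j:t_j<Y\}$ plus an independent uniform variable on $(0,1)$. This leaves the values of $\widehat F$ on $\mathcal T$ unchanged and makes $Y$ atomless. Using the reflection $Y\mapsto-Y$, it is enough to bound the probability that $\widehat F(t)\ge u(t)+a$ for some $t\in\mathcal T$, where $u=u^+$.

Let $D$ be a large universal constant, chosen last, and put $x_t=\min(u(t),1-u(t))$. Group the points with $x_t\le Dw$ according to the value of $\lceil u(t)/a\rceil$. A violation in a group forces $\widehat F>u$ at its last point. So these points contribute at most $2(2+Dw/a)p$.

The remaining points fall into two classes, treated separately. In each case we call the class $\mathcal T$ again.

- **Lower case:** $u\le1/2$ on $\mathcal T$. Put $H_t=(-\infty,t]$ and $t_0=\max\mathcal T$.
- **Upper case:** $u>1/2$ on $\mathcal T$. Put $H_t=(t,\infty)$ and $t_0=\min\mathcal T$.

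Set $H=H_{t_0}$, $x_0=x_{t_0}$ and $\varepsilon=w/x_0<1/D$. For $t\in\mathcal T$ we have $H_t\subset H$, and (1) gives
$$\mathbb P\big(|M(H_t)/W-x_t|\le w\big)\ge1-p.\tag{3}$$
In particular, $x_t\le x_0+2w\le2x_0$.

### 5.3 What the pointwise band says about the weights

For a universal $C_1$, let $\eta=C_1\varepsilon/\ell$ and $\tau=x_0\eta=C_1w/\ell$. Define $\bar L=L\wedge\tau$ if $Y\in H$, and $\bar L=L\wedge(1-x_0)\eta$ otherwise.

**Lemma 4.** *For a suitable $C_1$, and after multiplying $L$ by a positive constant, the following hold.*

1. $\mathbb P(|W-1|>5\varepsilon)\le5p$.
2. $\ell\le N$ *and* $\ell\le CN\varepsilon^2$.
3. $N\mathbb E[(\bar L/\tau)^2;Y\in H]\le\ell/10$ *and* $N\mathbb P(L>\bar L)\le\ell/10$.
4. $|N\mathbb E[\bar L;Y\in H_t]-x_t|\le Cw$ *for* $t\in\mathcal T$, *and* $|N\mathbb E[\bar L;Y\notin H]-(1-x_0)|\le C\varepsilon$.

*Proof.* Let $\xi=L\mathbf 1_{Y\in H}/x_0$ and $\xi'=L\mathbf 1_{Y\notin H}/(1-x_0)$, with sample sums $A$ and $A'$. Put $\rho=(1+\varepsilon)/(1-\varepsilon)$. By (3), with probability at least $1-p$ both sums are positive and $\rho^{-1}\le A/A'\le\rho$. Scale $L$ so that $1$ is a median of $A'$.

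The sum $A$ is nondecreasing, and $A'$ nonincreasing, in the independent variables $\xi_i-\xi_i'$. Harris' inequality [4] gives
$$\tfrac12\mathbb P(A>\rho)\le\mathbb P(A>\rho,\ A'\le1)\le p,$$
and likewise $\mathbb P(A<1/\rho)\le2p$. So with probability at least $1-5p$, the variables $A$, $A'$ and $W=x_0A+(1-x_0)A'$ are all within $5\varepsilon$ of $1$. This proves item 1. Together with (3), it gives
$$\mathbb P(|M(H_t)-x_t|>12w)\le6p\qquad(t\in\mathcal T).\tag{4}$$

Apply Lemma 1 to $A$ with $\delta=\eta$, $x=1+5\varepsilon$, $y=11\varepsilon$ and $V=N\operatorname{Var}\psi(\xi/\eta)$:
$$1-5p\le256\,e^{132\ell/C_1}(5p+2e^{-c_0V}).$$
Taking $C_1$ large and then $p_0$ small forces $V\le\ell/1000$. The same bound holds for $\xi'$.

One of $\xi,\xi'$ vanishes with probability at least $1/2$. The argument for items 2 and 3 is symmetric, so say that it is $\xi$. Then $p\ge\mathbb P(A=0)\ge2^{-N}$, whence $\ell\le N$. Moreover, $N\mathbb E\psi(\xi/\eta)^2\le2\ell/1000$.

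We now need a general fact. Suppose that a function $\zeta\ge0$ of $(Y,L)$ satisfies $N\mathbb E\psi(\zeta/\eta)^2\le\ell/10$ and $\mathbb P(|\sum\zeta_i-x|>12\varepsilon)\le6p$. Put $\pi=\mathbb P(\zeta>\eta)\le\ell/(10N)\le1/10$. Then
$$|N\mathbb E(\zeta\wedge\eta)-(1-\pi)x|\le C\varepsilon.\tag{5}$$
Indeed, the event that all $\zeta_i\le\eta$ has probability at least $e^{-2N\pi}\ge p^{1/5}$. Given this event, the sum is within $12\varepsilon$ of $x$ with probability above $1/2$, and its variance is at most $\ell\eta^2\le C\varepsilon^2$. By Chebyshev's inequality, its conditional mean $N\mathbb E[\zeta;\zeta\le\eta]/(1-\pi)$ is within $C\varepsilon$ of $x$. Since $N\pi\eta\le C\varepsilon$, this proves (5).

For $\zeta=\xi$, (5) gives $N\mathbb E(\xi\wedge\eta)\ge1/2$. By Cauchy–Schwarz, $1/(N\eta^2)\le8\ell/1000$, which proves item 2.

Next, $\sum(\xi_i'\wedge\eta)$ has variance at most $C\varepsilon^2$ and is at most $3/2$ with probability above $1/2$. Its mean is therefore at most $2$, and
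$$N\mathbb E\psi(\xi'/\eta)^2\le\frac{\ell}{1000}+\frac4{N\eta^2}\le\frac{33\ell}{1000}.$$
Item 3 follows.

Finally, apply (5) to $\zeta=\xi'$, and to $\zeta=\xi\mathbf 1_{Y\in H_t}$ with $x=x_t/x_0\le2$, using (4). Since $\pi\le C\varepsilon^2$, we obtain item 4. ∎

### 5.4 Local scales

Let $k=8\ell/c_0$. For $j\ge0$ and $J\subset H$, define
$$\delta_j=2^{-j}\tau,\qquad v_j(J)=N\mathbb E[\psi(L/\delta_j)^2;Y\in J],\qquad T_j=\{t\in\overline H:v_j(H_t)\ge k\}.$$
The sets $T_j$ increase with $j$. Each is empty or a compact interval with endpoint $t_0$, and $T_0$ is empty by Lemma 4. Hence the nonempty sets $I_j=T_j\setminus T_{j-1}$ are adjacent intervals.

As $Y$ is atomless, $v_j(H\setminus T_j)\le k$. As $v_j\le4v_{j-1}$, we get $v_j(H\setminus T_{j-1})\le4k$.

Put $L^*=L\wedge\delta_j$ if $Y\in I_j$, and $L^*=0$ if $Y\notin\bigcup_jI_j$. Define
$$m(J)=N\mathbb E[L^*;Y\in J],\qquad v(J)=N\mathbb E[(L^*)^2;Y\in J].$$
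Then $v(I_j)\le4k\delta_j^2$. On $\{Y\in H\}$,
$$0\le\bar L-L^*\le\sum_{j\ge1}\delta_j\mathbf 1\{L>\delta_j,\ Y\notin T_{j-1}\}.$$
Thus $N\mathbb E[\bar L-L^*;Y\in H]\le4k\tau\le Cw$, and
$$|m(H_t)-x_t|\le Cw\qquad(t\in\mathcal T).\tag{6}$$

**Lemma 5.** *Fix $t\in\mathcal T$. Let $X=L(\mathbf 1_{Y\le t}-u(t))$ and $S=\sum X_i$. Then $t\in I_j$ for some $j$, and there is $\theta>0$ such that*
$$\theta\le\frac{1040}{\delta_j},\qquad\theta x_t\le104\sqrt{Nk},\qquad\mathbb E\min(1,e^{\theta S})\le Cp.$$

*Proof.* Write $x=x_t$. We have $|X|=(1-x)L$ on $\{Y\in H_t\}$ and $|X|=xL$ elsewhere, with opposite signs. For large $D$, Lemma 4 gives
$$\tfrac x2\le N\mathbb E[\bar L;Y\in H_t]\le2x,\qquad N\mathbb E[\bar L;Y\notin H]\ge\tfrac14,\qquad N\mathbb E\bar L\le2,$$
and we also have $k\tau\le x/8$ and $k\eta\le1/16$.

Suppose that $\bar L\le b$ on an event $E$ and that $N\mathbb E[\psi(L/z)^2;E]<k$. Splitting at $L=z$ and using Cauchy–Schwarz gives $N\mathbb E[\bar L;E]\le z\sqrt{Nk}+bk$. With $d=1/(8\sqrt{Nk})$, the lower bounds above therefore imply
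$$N\mathbb E[\psi(L/2xd)^2;Y\in H_t]\ge k,\qquad N\mathbb E[\psi(L/d)^2;Y\notin H]\ge k.$$

The first inequality shows that $t\in I_j$ for some $j$. Together they show that the positive and negative parts of $\psi(X/xd)$ both have second moment at least $k/N$. One of these parts vanishes with probability at least $1/2$, and it is a 1-Lipschitz function of $\psi(X/xd)$. Hence $N\operatorname{Var}\psi(X/xd)\ge k/2$.

Suppose now that $\delta_j\ge80xd$. Since $t\in T_j$, we have $N\mathbb E\psi(X/\delta_j)^2\ge k/4$. Bounding the positive and negative parts separately,
$$N|\mathbb E\psi(X/\delta_j)|\le\frac{2x}{\delta_j}+N\mathbb P(L>\bar L)\le\frac{\sqrt{Nk}}5+\frac\ell{10}\le\frac3{10}\sqrt{Nk}.$$
Hence $N\operatorname{Var}\psi(X/\delta_j)\ge k/8$.

Take $\delta=\delta_j$ if $\delta_j\ge80xd$, and $\delta=xd$ otherwise. Then $\theta=13/\delta$ satisfies the first two bounds. By (1), $\mathbb P(S>0)\le p$. Lemma 1 with $V=k/8$ gives $\mathbb P(S>-y)\le768\,e^{12y/\delta}p$ for $y\ge0$. Integrating against $\theta e^{-\theta y}dy$ proves the third bound. ∎

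### 5.5 Persistence of high values

Let $\gamma=208\sqrt{k/N}\le C\varepsilon$ and $\lambda_j=1040/\delta_j$. For large $D$ we have $\gamma+5\varepsilon\le1/2$. Define
$$\Delta(J)=(1-\gamma)m(J)-\sum_iL_i^*\mathbf 1_{Y_i\in J},$$
and, for $t\in\overline{I_j}$,
$$R_j(t)=\sup_{\inf I_j\le s\le t}\{\Delta(s,t]-2\lambda_jv(s,t]\}\ge0.$$
For $\varphi=\lambda L^*\mathbf 1_{Y\in J}$ we have
$$N\mathbb E(1-e^{-\varphi})\ge\lambda m(J)-\lambda^2v(J)/2.\tag{7}$$
By independence, (2) therefore holds with $\mathbb Q=\mathbb P$. Lemma 3, Markov's inequality and Lemma 4 show that the event
$$\Omega=\{|W-1|\le5\varepsilon\}\cap\bigcap_{j:\,I_j\neq\emptyset}\{R_j(\sup I_j)\le(\ell+j)\delta_j\}$$
satisfies $\mathbb P(\Omega^c)\le Cp$.

Define the nondecreasing function
$$\kappa(t)=\sum_j2\lambda_j\,v\big(I_j\cap(-\infty,t]\big)+\sum_{j:\ \emptyset\ne I_j\subset(-\infty,t)}(\ell+j)\delta_j .$$
It is bounded by $C\sum_j(\ell+j)\delta_j\le Cw$. Let $s\le t$ be in $\mathcal T$, with $t\in I_j$. Cutting $(s,t]$ at the right endpoints of the intervals that precede $I_j$ gives, on $\Omega$,
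$$\Delta(s,t]-(\kappa(t)-\kappa(s))\le R_j(t).\tag{8}$$

Put $c=1-\gamma-5\varepsilon$, and define on $\mathcal T$
$$g(t)=\begin{cases}c\,m(H_t)-2\kappa(t)&\text{in the lower case,}\\ 1-c\,m(H_t)-2\kappa(t)&\text{in the upper case.}\end{cases}$$
By (6) and $\varepsilon x_t\le2w$, we have $|u-g|\le Cw$. In both cases, $g(t)-g(s)=c\,m(s,t]-2(\kappa(t)-\kappa(s))$. Hence, on $\Omega$,
$$W(g(t)-g(s))\le(1-\gamma)m(s,t]-(\kappa(t)-\kappa(s)).\tag{9}$$

We claim that for each $t\in\mathcal T$,
$$\mathbb P\Big(\Omega\cap\Big\{\max_{s\in\mathcal T,\,s\le t}\big(\widehat F(s)-g(s)\big)>u(t)-g(t)\Big\}\Big)\le Cp.\tag{10}$$
Take $X,S,j,\theta$ from Lemma 5, and $f,\Gamma$ from Lemma 2. On the event in (10), some $s\le t$ satisfies
$$S=M(-\infty,t]-u(t)W>M(s,t]-W(g(t)-g(s))\ge-R_j(t),$$
where we used $L\ge L^*$, (9) and (8).

Moreover, $\Omega\cap\{S\le0\}\subset\Gamma$. Indeed, on this event
$$\theta\sum_i(X_i)_+\le\theta\,u(t)(1-u(t))W\le2\theta x_t\le\gamma N.$$
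When $-R_j(t)<S\le0$, we have $f(S)e^{\theta R_j(t)}\ge1$. Since $\theta\le\lambda_j$, the probability in (10) is at most
$$\mathbb P(S>0)+\mathbb Ef(S)\int e^{\lambda_jR_j(t)}d\mathbb Q,\qquad\text{where}\quad d\mathbb Q=\frac{f(S)\mathbf 1_\Gamma}{\mathbb Ef(S)}\,d\mathbb P.$$
For $J\subset(-\infty,t]$, the function $\varphi$ in (7) vanishes where $X<0$. Lemma 2 and (7) thus give (2) for this $\mathbb Q$. By Lemma 3, the integral is at most $C$. Lemma 5 and $\mathbb P(S>0)\le p$ now prove (10).

To finish, group the points of $\mathcal T$ according to $i=\lceil(u(t)-g(t))/a\rceil$. There are at most $C(1+w/a)$ groups. Suppose that $\widehat F(s)\ge u(s)+a$ at a point $s$ of group $i$, and let $t$ be the last point of that group. Then
$$\widehat F(s)-g(s)>ia\ge u(t)-g(t).$$
Summing (10) over the last points of the groups and adding $\mathbb P(\Omega^c)$ proves Theorem 1. ∎

## 6 Proof of Theorem 2

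Fix $0<y_1<\dots<y_n<1$, numbers $z_1,\dots,z_n\in(0,1)$, and $q>0$. Let $\mu_0$ be uniform on $[0,1]$. Let $L$ be proportional to $Nz_i/(1-z_i)$ on $[y_i,y_i+q/N]$ and to $1$ elsewhere. We let $N\to\infty$ and then $q\to0$, with all other parameters fixed.

The numbers of sample points in the $n$ short intervals converge to independent Poisson variables of mean $q$. Also, $F_\mu(t)=t+O(q)$ on $[0,1]$. There are three possibilities.

- No sample point lies in a short interval. Then $\widehat F-F_\mu=O(q)+o_P(1)$ uniformly.
- At least two do. This has limiting probability $O(q^2)$.
- Exactly one does, at a location $y$ in the $i$-th interval. For each $i$, this has limiting probability $q+O(q^2)$. Uniformly in $t\in[0,1]$,
$$\widehat F(t)-F_\mu(t)=z_i(\mathbf 1_{t\ge y}-t)+O(q)+o_P(1).$$

In both constructions below, the third case produces a simultaneous failure for every $i$, while each fixed $t$ can fail for at most one $i$. The simultaneous failure probability is then $nq+O(q^2)+o(1)$, and the worst pointwise one is $q+O(q^2)+o(1)$. Their ratio tends to $n$.

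*(a)* Take $n=\lceil w/(48a)\rceil\ge(1+w/a)/49$ points $y_i\in(0,1/8]$, spaced $6a/w$ apart. Choose $z_i(1-y_i)=w/2+2a$, so that $w/2\le z_i\le20w/7<1$. Before the jump, the limiting error has modulus at most $5w/14<w/2$. At the jump it equals $w/2+2a$. For $t\ge y_i+6a/w$ it lies in $[0,w/2-a]$. Thus index $i$ causes pointwise failures only on $[y_i,y_i+6a/w)$, and these intervals are disjoint.

*(b)* Take $n=\lfloor\log_4\frac1{4w}\rfloor$, $y_i=1-4^{-i}$ and $z_i=3w4^i\le3/4$. The limiting error is nonpositive before the jump, equals $3w$ at the jump, and is at most $3w/4$ for $t\ge1-4^{-i-1}$. The intervals $[1-4^{-i},1-4^{-i-1})$ are again disjoint. ∎

## 7 Limitations

We have not computed $C_*$, and the value produced by the proof is very large. Theorem 1 determines the order of the price of simultaneity, but at ordinary sample sizes the explicit bound of [6] may be numerically better.

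The band must be deterministic, so studentized and bootstrap intervals are not covered. Theorem 2 is a worst-case statement, with a law and a sample size that depend on $w$ and $a$, and a particular problem may cost less. Finally, part (b) shows that a one-sided hypothesis costs at least a logarithm of the accuracy, but we have not determined its exact price.
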